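# Class Envy-free and Pareto Optimal Matchings under Heterogeneous Random Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-sided matching in which agents belong to classes, and a class values a set of items by the best way of matching them to its members. Yokoyama and Igarashi showed that class envy-free and non-wasteful matchings exist asymptotically when utilities are identically distributed, items are plentiful, and classes are few and of similar size. We obtain exact class envy-freeness together with Pareto optimality when utilities are independent but every agent–item pair has its own distribution.

Our first result covers arbitrary markets with short preference lists whose utilities are slightly perturbed. Suppose that there is a fixed number of large classes, each of which could obtain value proportional to its size if it were alone. Then a maximum-weight matching with suitable class weights is class envy-free with high probability, even if items are scarce. Our second result concerns densities bounded above and below on $[0,1]$, with at least as many items as agents. For any number of classes of any sizes, with high probability a class envy-free and Pareto optimal matching exists if and only if no two single-agent classes have the same favorite item.

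## 1 Introduction

Public housing, school seats and medical resources are assigned to individuals, but the outcome is often judged by how it treats groups. Benabbou et al. [5] modeled this by dividing $n$ agents into $k$ classes and matching them to $m$ items. A class envies another if it could obtain more total utility by matching its own members to the other's items. In the worst case, envy cannot be avoided without waste, as a single item wanted by two classes shows.

Yokoyama and Igarashi [22] asked whether this conflict persists in typical large markets. They drew all utilities from one distribution whose density lies between $\alpha$ and $\beta$, and showed that round-robin is class envy-free and non-wasteful with high probability. With $n_p$ denoting the size of class $p$, their theorem requires

$$m\ge k\max_p(n_p+2),\qquad n=O\big(\min_p n_p^{5/4}\big),\qquad \max\Big(\frac1{2\alpha},\frac{\beta}{\alpha^2}\Big)<k=O(n^{1/12}).$$

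Their result for maximum-weight matchings, which are also Pareto optimal, needs at least quadratically many items. They left open the cases of general class sizes and of asymmetric agents.

Asymmetry is central to the motivating question. Fairness among classes matters most when some items are more popular than others, when classes want different things, and when there is not enough for everyone. A model with identically distributed utilities and plentiful items has none of these features.

**Our contributions.** We prove two theorems. Both allow a different distribution for each agent–item pair, and both strengthen non-wastefulness to Pareto optimality.

The first is a smoothed analysis (Theorem 3). An adversary chooses a list of boundedly many acceptable items for each agent, together with their utilities. These utilities then receive independent noise of arbitrarily small constant width. We assume that $k$ is fixed, that all class sizes tend to infinity, and that each class on its own could obtain value proportional to its size. The ratios between class sizes are unrestricted, and $m$ may be a small fraction of $n$. We show that, for some class weights, the matching of maximum weighted welfare is exactly class envy-free with high probability. Such a matching can be found in polynomial time without knowing the distributions.

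The second settles existence in the model of [22], with asymmetric agents, whenever $m\ge n$ (Theorem 7). If two single-agent classes have the same favorite item, no matching is both class envy-free and non-wasteful. With high probability this is the only obstruction, even to Pareto optimality. In particular, the desired matching exists with high probability whenever every class has at least two members. This includes $n/2$ couples sharing exactly $n$ items.

The main difficulty is that there is no formula for the expected value of a bundle in a heterogeneous market. We therefore compare the optimal matching with the one obtained by passing bundles around a cycle of classes. The two are far apart, and we show that this forces a large loss of welfare, whatever the class weights are. A fixed-point argument then finds weights at which this loss gives every pair of classes a positive margin.

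### 1.1 Related Work

**Asymptotic fair division.** Dickerson et al. [8] began the study of envy-freeness under random additive utilities, and Manurangsi and Suksompong [18] introduced PDF-bounded distributions in this setting. The closest predecessor of our method is Bai and Gölz [3]. They obtain envy-freeness and Pareto optimality for asymmetric additive agents, using multipliers found by Sperner's lemma. Bai et al. [2] study smoothed additive utilities. With additive valuations, weighted welfare is maximized item by item, whereas in a matching one change can propagate through the whole market. Combining the acyclicity of envy with a fixed-point theorem goes back to Varian [21].

**Non-additive valuations.** Benadè et al. [6] and Manurangsi [17] prove the existence of envy-free allocations when each agent's valuation is composed with an independent random renaming of the items. Renaming removes the differences in popularity that we allow. The birthday obstruction in Theorem 7 appears in [6]. In the worst case, Pareto optimality is incompatible even with envy-freeness up to one item for submodular valuations [16]. Approximate class fairness in online matching is studied in [9].

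**Random assignment.** Aldous [1] proved that near-optimal solutions of the random assignment problem are close to the optimum, a property called asymptotic essential uniqueness. Related uniqueness and locality results on sparse graphs appear in [11, 14, 15, 23]. We need a version of this property that is localized to one class and uniform over the rest of the market, and we prove it directly (Lemma 4). The proof uses the threshold argument familiar from isolation lemmas [4], and a comparison of fluctuations with boundary terms in the spirit of Imry and Ma [10]. As in [22], our use of expansion follows Talagrand [20].

## 2 Model

The set $N$ of $n$ agents is partitioned into classes $N_1,\dots,N_k$ of sizes $n_1,\dots,n_k$. There is a set $I$ of $m$ items, and agent $i$ has utility $u_{ij}\in[0,1]$ for item $j$. We regard agent–item pairs as edges, and call the utilities of one agent a *row*. For a matching $M$, let $u_p(M)$ be the total utility of class $p$, and let $A_p=M(N_p)$ be its bundle. The *assignment valuation* $v_p(A)$ is the largest total utility of a matching between $N_p$ and $A\subseteq I$.

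**Definition 1 (Class envy-freeness).** Class $p$ *envies* class $q\ne p$ if $u_p(M)<v_p(A_q)$. A matching is *class envy-free* if there is no such pair.

**Definition 2 (Pareto optimality).** A matching $M$ is *Pareto optimal* if no matching $M'$ has $u_p(M')\ge u_p(M)$ for all $p$, with strict inequality for some $p$.

A Pareto optimal matching is *non-wasteful*: no item that would raise the value of some class is unallocated or held by a class that loses nothing without it.

For $\lambda\in\mathbb R_{>0}^k$, let $M^\lambda$ maximize $\sum_p\lambda_pu_p(M)$ among matchings with no edge of utility zero. This matching is always Pareto optimal.

**Distributions.** All utilities are independent. We consider two kinds of instances.

- An instance is *$\Phi$-smooth* if each $u_{ij}$ has a density at most $\varphi_{ij}$ on $(0,1]$, possibly with an atom at $0$, and $\sum_{i\in N_p}\sum_j\varphi_{ij}\le\Phi n_p$ for every class $p$.
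- An instance is *$(\alpha,\beta)$-PDF-bounded* if each $u_{ij}$ has its own density, with values in $[\alpha,\beta]$ throughout $[0,1]$, where $\alpha>0$.

For example, give each agent an arbitrary list of at most $d$ items with arbitrary utilities in $[0,1-\sigma]$. Add uniform noise from $[0,\sigma]$ to these utilities, and let all others be zero. The result is $(d/\sigma)$-smooth. Short lists are a standard assumption in large matching markets [13].

In both models, $M^\lambda$ is almost surely unique for each $\lambda$, and hence locally constant at $\lambda$. Expectations of bounded functions of $M^\lambda$ and the utilities are therefore continuous in $\lambda$.

An event holds *with high probability* (w.h.p.) if its probability tends to $1$ along every sequence of instances satisfying the stated assumptions. We write $x_+=\max(x,0)$.

**Known results.** For non-negative edge weights $w$, let $\mathrm{OPT}$ be the maximum weight of a matching, and put $\mathrm{loss}(M)=\mathrm{OPT}-w(M)$. By duality [19], there are $y_i\ge0$ and *prices* $\pi_j\ge0$ with

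$$y_i+\pi_j\ge w_{ij},\qquad \sum_iy_i+\sum_j\pi_j=\mathrm{OPT}.$$

Equality holds on the edges of every maximum-weight matching, and the variables of its unmatched vertices vanish. We always use the dual solution of least norm.

We also use the following facts; see [12] for the first and [7] for the others.

- *KKM lemma.* Let $F_1,\dots,F_k$ be closed subsets of the standard simplex. If every $x$ lies in some $F_p$ with $x_p>0$, then the sets have a common point.
- *McDiarmid's inequality.* If a function $f$ of independent variables changes by at most $\omega_i$ with the $i$th variable, then $\Pr[|f-\mathbb Ef|\ge x]\le2\exp(-2x^2/\sum_i\omega_i^2)$.
- *Harris's inequality.* For independent real variables, an increasing event and a decreasing event are non-positively correlated.
- *Khintchine's inequality with symmetrization.* Independent variables $Z_e$ of mean zero satisfy $\mathbb E|\sum Z_e|\ge\frac13\mathbb E(\sum Z_e^2)^{1/2}$.

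## 3 Weighted Matchings under Smoothed Utilities

Our first result is the following.

**Theorem 3.** *Fix $k$, $\Phi$ and $\rho>0$. Consider $\Phi$-smooth instances with $k$ classes such that $\mathbb E[v_p(I)]\ge\rho n_p$ for every $p$, and let $\min_pn_p\to\infty$. There are $\mu_1,\dots,\mu_k\in\{1/n,2/n,\dots,1\}$, depending only on the classes and the distributions, such that for $\lambda_p=\mu_p/n_p$ the Pareto optimal matching $M^\lambda$ is class envy-free w.h.p.*

A planner who does not know the distributions can compute all $n^k$ candidate matchings and test each for envy.

### 3.1 Outline of the Proof

Lemma 4 shows that a matching which changes many edges of one class loses a proportional amount of weight. Applied to an exchange of bundles, it shows that the weighted margins along any cycle of classes have a large sum. Lemma 5 turns this into a positive expected margin for every pair. Finally, Lemma 4 also shows that the optimum changes little when a few rows change, which gives concentration through Lemma 6.

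### 3.2 Near-Optimal Matchings

**Lemma 4.** *For all $\delta,\Phi,K>0$ there is $h\in(0,1]$ with the following property. Consider independent, bounded, non-negative edge weights, a set $S$ of $s$ agents, and an interval $J=(\tau,\tau+1]$. Call an edge active if it is incident to $S$ and its weight lies in $J$. Suppose that*

*(a) each edge $e$ incident to $S$ has weight density at most $\varphi_e$ on $J$, and $\sum_e\varphi_e\le\Phi s$;*

*(b) $\sum_{i\in S}\mathbb E(y_i-\theta)^2\le K^2s$ for some function $\theta$ of the weights.*

*Then there is a function $D\ge0$ of the weights, with $\mathbb ED\le\delta s$, such that for all matchings $M_1,M_2$,*

$$\#\{\text{active edges in }M_1\setminus M_2\}\le D+\frac{\mathrm{loss}(M_1)+\mathrm{loss}(M_2)}h .$$

Two distant near-optimal matchings would create long alternating paths on which the dual constraints are almost tight. Along such paths, the dual variables would have to respond strongly to every digit of the weights. Condition (b) allows this for only boundedly many digits.

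*Proof.* Put $\eta=\delta/(4\Phi)$. At the end we choose an integer $b\ge\max(2,8/\eta)$, then an integer $T$, and then $h$.

**Choosing a scale.** For $r\ge1$, divide $J$ into $b^r$ equal *cells*. Let $\mathcal F_r$ reveal the cell of each active edge and the exact weight of every other edge. These $\sigma$-algebras increase, and the weights are independent given each of them. Write $f^{[r]}=\mathbb E[f\mid\mathcal F_r]$, and put $\bar y_i=y_i-\theta$.

Martingale increments are orthogonal. By (b) and the Cauchy–Schwarz inequality, some $r\in\{1,\dots,T\}$ therefore satisfies

$$\sum_{i\in S}\mathbb E\big|\bar y_i^{[r+1]}-\bar y_i^{[r]}\big|\le Ks/\sqrt T. \tag{1}$$

Fix this $r$. Set $\varepsilon=b^{-r}$ and $\ell=b^{2(r-1)}$, so that $\varepsilon\sqrt\ell=1/b$.

A cell is *heavy* for $e$ if $w_e$ lies in it with probability at least $\eta\varphi_e\varepsilon$, and *light* otherwise. An active edge is heavy or light according to its cell. The expected number of light edges is at most $\eta\Phi s=\delta s/4$.

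**An extremal pair.** Let $H(M_1,M_2)$ count the heavy edges of $M_1\setminus M_2$. With a fixed tie-breaking rule, let $(L_1,L_2)$ maximize

$$w(M_1)+w(M_2)+hH(M_1,M_2) \tag{2}$$

over pairs of matchings. Call the heavy edges of $L_1\setminus L_2$ *marked*. Let $D$ be the number of marked edges plus the number of light edges. The inequality in the lemma follows from maximality. It remains to bound the expected number of marked edges by $3\delta s/4$.

Let $x_e\in\{0,1,2\}$ be the number of matchings among $L_1,L_2$ that contain $e$. For $e=ij$, put $g_e=y_i+\pi_j-w_e\ge0$. We claim that

$$\mathbb E\sum_ex_eg_e^{[r]}\le(h+8\Phi\varepsilon^2)s. \tag{3}$$

Every fixed matching $L$ satisfies $\sum_{e\in L}g_e^{[r]}\le\mathrm{OPT}^{[r]}-w^{[r]}(L)$. Comparing $(L_1,L_2)$ with two copies of an optimal matching gives $\sum_ex_ew_e\ge2\,\mathrm{OPT}-hs$. Hence the left side of (3) is at most

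$$hs+\sum_e\mathbb E\big[x_e(w_e-w_e^{[r]})\big].$$

Only active edges contribute to the sum. Fix all weights except $w_e$. The objective (2) depends on $w_e$ only through $x_ew_e$ and through whether $e$ is heavy. So $x_e$ is non-decreasing in $w_e$ on the union of the heavy cells, and also on the union of the light cells. It is therefore constant on all but at most four cells. A cell on which it is constant contributes zero, and any other cell contributes at most $\varphi_e\varepsilon\cdot2\varepsilon$. This proves (3).

**Short components.** The set $L_1\triangle L_2$ consists of alternating paths and cycles. Consider a component with $t<2\ell$ marked edges. Let $G$ be the weight of its $L_1$-edges minus that of its $L_2$-edges. Making $L_2$ agree with $L_1$ on the component changes (2) by $G-ht$, so $G\le ht$. Making $L_1$ agree with $L_2$ instead therefore loses at most $2ht\le4h\ell$.

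For an edge $e$, let $F_0$ be the maximum of (2) over pairs that avoid $e$. Let $F_1+w_e$ be the maximum over pairs with $e\in M_1\setminus M_2$, counting $e$ as heavy. Neither $F_0$ nor $F_1$ depends on $w_e$. If $e$ is marked and lies in a component as above, then

$$w_e\in J\quad\text{and}\quad0\le F_1+w_e-F_0\le4h\ell.$$

The expected number of such edges is thus at most $4h\ell\Phi s$.

**Long components.** In a component with $t\ge2\ell$ marked edges, list the agents of these edges in order as $i_1,\dots,i_t$. For $1\le a\le t-\ell$, take the subpath from $i_a$ to $i_{a+\ell}$. Let $\mathcal P$ be the collection of these subpaths over all such components.

Each path in $\mathcal P$ has exactly $\ell$ marked edges, because it contains the $L_1$-edge of exactly one endpoint. Each agent is an endpoint of at most two paths, and each edge lies on at most $\ell$ paths. The long components contain at most $2|\mathcal P|$ marked edges.

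For any fixed path $P$ between agents $i,i'\in S$, the prices cancel in an alternating sum:

$$\bar y_i-\bar y_{i'}=\sum_{e\in P}\pm(w_e+g_e). \tag{4}$$

Let $\tilde w$ be a conditionally independent copy of $w$ given $\mathcal F_r$, and define $\Delta f=f^{[r+1]}(\tilde w)-f^{[r]}$. Identity (4) remains true when $\Delta$ is applied to each term.

Condition on $w$, which fixes $\mathcal P$. The variables $\Delta w_e$ are independent and have mean zero. If $e$ is heavy, then $\tilde w_e$ has density at most $1/(\eta\varepsilon)$, so its mean absolute deviation is at least $\eta\varepsilon/4$. Replacing $\tilde w_e$ by the mean of its subcell changes it by at most $\varepsilon/b$. Thus $\mathbb E[|\Delta w_e|\mid w]\ge\eta\varepsilon/8$. By the Khintchine and Cauchy–Schwarz inequalities, each $P\in\mathcal P$ satisfies

$$\mathbb E\Big[\Big|\sum_{e\in P}\pm\Delta w_e\Big|\ \Big|\ w\Big]\ge\frac{\eta\varepsilon\sqrt\ell}{24}=\frac{\eta}{24b}.$$

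Since $g_e\ge0$, we also have $\mathbb E[|\Delta g_e|\mid w]\le2g_e^{[r]}$. Apply the triangle inequality to (4), sum over $\mathcal P$, and use (1) and (3). This gives

$$\frac{\eta}{24b}\,\mathbb E|\mathcal P|\le\frac{2Ks}{\sqrt T}+2\ell(h+8\Phi\varepsilon^2)s.$$

Altogether, the expected number of marked edges is at most

$$\Big(\frac{768\Phi}{\eta b}+\frac{96bK}{\eta\sqrt T}+\frac{96bh\ell}{\eta}+4h\ell\Phi\Big)s.$$

Choose $b$ large, then $T$ large, and then $h$ small, using $\ell\le b^{2T}$. The bound becomes at most $3\delta s/4$, and all choices depend only on $\delta,\Phi,K$. ∎

### 3.3 Class Weights and Concentration

**Lemma 5.** *Let $1=a_1>\dots>a_{k+1}>0$ and $\Lambda=\{\mu\in[a_{k+1},1]^k:\max_p\mu_p=1\}$. For $p\ne q$, let $f_{pq}$ be continuous on $\Lambda$, and draw an arc $p\to q$ at $\mu$ if $f_{pq}(\mu)<0$. Suppose that at every $\mu\in\Lambda$,*

*(i) there is no directed cycle, and*

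*(ii) if $p\to q$ and $\mu_p\ge a_r$ with $r<k$, then $\mu_q\ge a_{r+1}$.*

*Then at some $\mu\in\Lambda$ there are no arcs.*

*Proof.* For $x$ in the simplex, put $\mu_p(x)=\max(a_{k+1},x_p/\max_qx_q)$. Let $F_p$ be the closed set of points $x$ such that $p$ has no outgoing arc at $\mu(x)$.

Given $x$, start at a class of weight $1$ and follow arcs. By (i), within $k-1$ steps we reach a class $p$ with $x\in F_p$. By (ii), $\mu_p(x)\ge a_k>a_{k+1}$, so $x_p>0$. The KKM lemma applies. ∎

**Lemma 6.** *Along a sequence of instances, let $\omega_i>0$ satisfy $\sum_{i\in N}\omega_i^2\to0$. Define the distance between two utility profiles as the sum of $\omega_i$ over the rows in which they differ. Let $X$ be a uniformly bounded function of the profile. Suppose that for every $\gamma>0$ there is $\zeta>0$ such that, eventually, some event $\mathcal G$ of probability at least $1-\gamma$ has the following property: $|X(u)-X(u')|\le\gamma$ for all $u,u'\in\mathcal G$ at distance at most $\zeta$. Then $X-\mathbb EX\to0$ in probability.*

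*Proof.* Let $x_-$ and $x_+$ be the $2\gamma$- and $(1-2\gamma)$-quantiles of $X$. The events $\mathcal G\cap\{X\le x_-\}$ and $\mathcal G\cap\{X\ge x_+\}$ each have probability at least $\gamma$. McDiarmid's inequality, applied to the distance from the first event, shows that they contain profiles at distance $o(1)$. Thus eventually $x_+-x_-\le\gamma$. Since $\gamma$ is arbitrary and $X$ is bounded, the claim follows. ∎

### 3.4 Proof of Theorem 3

For $\mu\in(0,1]^k$, put $\lambda_p=\mu_p/n_p$ and $M=M^\lambda$. Define

$$X_{pq}=\frac{u_p(M)-v_p(A_q)}{n_p},\qquad Y_p=\frac{|A_p|}{n_p}.$$

Losses refer to the weights $\lambda_pu_{ij}$ for $i\in N_p$. Divide all weights by $\lambda_p$, and apply Lemma 4 with $S=N_p$ and $J=(0,1]$. After this scaling, $y_i\in[0,1]$ for $i\in N_p$, so we may take $\theta=0$ and $K=1$. For every $\delta>0$ we obtain $h=h(\delta)$, **independent of $\mu$**, and $D_p$ with $\mathbb ED_p\le\delta$, such that every matching $M'$ satisfies

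$$\frac{\#\{\text{edges of class }p\text{ in }M\setminus M'\}}{n_p}\le D_p+\frac{\mathrm{loss}(M')}{h\mu_p}. \tag{5}$$

**Positive expected margins.** Take $\delta=\rho/(4k)$ and $\xi=h\delta/k$, and put $\sigma_p=(\mathbb EY_p-\delta)_+$.

Consider a cycle $Z$ of classes, and write $p^+$ for the successor of $p$. Form $M'$ by matching each $p\in Z$ optimally into $A_{p^+}$. Then $\mathrm{loss}(M')=\sum_{p\in Z}\mu_pX_{pp^+}\ge0$, and no class in $Z$ keeps any edge. By (5), the expected loss is at least $h\mu_p\sigma_p$ for each $p\in Z$. Averaging over $Z$ gives

$$\sum_{p\in Z}\mu_p\Big(\mathbb EX_{pp^+}-\frac hk\sigma_p\Big)\ge0. \tag{6}$$

Alternatively, let $p$ give up its bundle and take its best matching into $A_q$, leaving the displaced members of $q$ unmatched. At most $\min(n_p,n_q)$ agents are displaced, so (5) gives

$$X_{pq}\ge h(Y_p-D_p)_+-\frac{\mu_q}{\mu_p}\min\Big(1,\frac{n_p}{n_q}\Big). \tag{7}$$

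Apply Lemma 5 with $a_r=\xi^{r-1}$ and $f_{pq}=\mathbb EX_{pq}-\frac hk\sigma_p+\xi$. Condition (i) follows from (6). Condition (ii) follows from (7), which shows that $f_{pq}\ge0$ whenever $\mu_q\le\xi\mu_p$. We obtain $\mu^*\in[\xi^k,1]^k$ at which

$$\mathbb EX_{pq}\ge\frac hk\sigma_p-\xi\qquad\text{for all }p\ne q.$$

Let $A_0$ be the set of unallocated items. Optimality gives $v_p(A_p\cup A_0)=u_p(M)$, so by subadditivity

$$v_p(I)\le u_p(M)+\sum_{q\ne p}v_p(A_q).$$

Taking expectations and using $u_p(M)\le|A_p|$, we get $\rho\le k(\mathbb EY_p+\xi)$. Since $\xi\le\delta$, at $\mu^*$ we have

$$\mathbb EY_p\ge3\delta,\qquad\text{and hence}\qquad\mathbb EX_{pq}\ge\xi. \tag{8}$$

**Rounding the weights.** Obtain $\mu$ by rounding each coordinate of $\mu^*$ up to a multiple of $1/n$. To prove that the failure probability tends to zero, we may pass to a subsequence on which every ratio $n_q/n_p$ converges in $[0,\infty]$. Call the ordered pair $(p,q)$ *bounded* if this limit is finite.

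The optimal matching for either of $\mu,\mu^*$ has loss at most $k/n$ for the other. Apply (5) at both vectors, with arbitrarily small $\delta'$ in place of $\delta$. In expectation, the two matchings differ in $o(n_p)$ edges of each class $p$. Thus (8) holds at $\mu$ up to $o(1)$, for all $Y_p$ and for all $X_{pq}$ with $(p,q)$ bounded. From now on we use $\mu$.

**Concentration.** Put $\omega_i=1/n_p$ for $i\in N_p$, so that $\sum_i\omega_i^2=\sum_p1/n_p\to0$. If two profiles have distance at most $\zeta$, the optimum for either has loss at most $2\zeta$ for the other.

Use (5) with a parameter $\delta'$. With probability at least $1-k\sqrt{\delta'}$, all $D_p$ are at most $\sqrt{\delta'}$. For two profiles in this event at distance at most $\zeta$, the optimal matchings differ in at most

$$\Big(2\sqrt{\delta'}+\frac{4\zeta}{h(\delta')\xi^k}\Big)n_p$$

edges of each class $p$. The coefficient can be made arbitrarily small by choosing $\delta'$ and then $\zeta$. Changing one edge or one row changes each of $u_p(M)$ and $v_p(A_q)$ by at most $1$. Lemma 6 therefore applies to every $Y_p$, and to $X_{pq}$ for every bounded pair. W.h.p., $Y_p\ge2\delta$ for all $p$, and $X_{pq}>0$ for all bounded pairs.

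Finally, suppose that $n_q/n_p\to\infty$. Inequality (7), with parameter $\delta'$, gives $X_{pq}\ge h(\delta')(Y_p-D_p)-o(1)$. By Markov's inequality, $D_p\le\delta$ with probability at least $1-\delta'/\delta$. As $\delta'$ is arbitrary, $X_{pq}>0$ w.h.p. in this case too. ∎

## 4 Arbitrary Classes under PDF-Bounded Utilities

Our second result places no restriction on the number or the sizes of the classes. A *collision* occurs if two classes of size one have the same favorite item.

**Theorem 7.** *Fix $\alpha,\beta$, and consider $(\alpha,\beta)$-PDF-bounded instances with $m\ge n$ and $m\to\infty$. W.h.p., a class envy-free and Pareto optimal matching exists if and only if there is no collision. In particular, let $k_1$ be the number of classes of size one. Such a matching exists w.h.p. if $k_1=o(\sqrt m)$, and w.h.p. does not exist if $k_1=\omega(\sqrt m)$.*

The next example shows that $m\ge n$ cannot be dropped. It also shows that, in Theorem 3, the bound on the sum of the densities cannot be replaced by a bound on each density.

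**Example 8.** Take two classes of size $2m$, with $m$ odd and all utilities uniform on $[0,1]$. Match the items one at a time to the best remaining member of a fixed class. The shortfalls $1-u_{ij}$ are independent, have variance $O(m^{-2})$, and have total expectation tending to $\log2<1$. So w.h.p. $v_p(A)>|A|-1$ for both classes and all $A$. A non-wasteful matching allocates every item, and the class with fewer items then envies the other.

### 4.1 Outline of the Proof

We serve groups of classes in turn, from the smallest classes to the largest. Each group receives a matching that is Pareto optimal for that group and the items still available.

Such a procedure almost surely produces a Pareto optimal matching. Indeed, distinct sets of edges almost surely have distinct total utilities. A dominating matching must therefore agree with ours on the first group, then on the second, and so on. Moreover, no class envies a class served later, because the later bundle consists of items that its own group left unused.

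It remains to prevent envy within groups and toward smaller classes. After bounding prices in Section 4.2, we treat classes of linear, intermediate and small size in Sections 4.3–4.5.

### 4.2 Bounds on Prices

Define the *cost* of an edge as $c_{ij}=m(1-u_{ij})$, and put $L(t)=\log^2(em/t)$. Let $\mathcal E$ be the event that all nonempty $X\subseteq N$ and $Y\subseteq I$ satisfy

$$\min_{i\in X,\,j\in Y}c_{ij}\le\frac m{\alpha|X||Y|}\left(\log\binom n{|X|}+\log\binom m{|Y|}+10\log m\right).$$

Since $\Pr[c_{ij}>x]\le e^{-\alpha x/m}$, a union bound gives $\Pr[\mathcal E]\ge1-m^{-8}$. On $\mathcal E$, the following hold with constants depending only on $\alpha$.

- **(E1)** Suppose one of $X,Y$ has $t$ elements, while the other has at least $m/10$ elements and omits at most $3t$ vertices of its side. Then they span an edge of cost $O(\log(em/t))$.
- **(E2)** If $|X|,|Y|\ge\eta m$, then they span an edge of cost $O(\eta^{-2})$.

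Let $\mu\in(0,1]^k$, and write $\mu_i$ for the weight of the class of $i$. For $0<C\le m$, consider the truncated weights $w^C_{ij}=\mu_i(C-c_{ij})_+$. As $m\ge n$, some maximum-weight matching covers $N$. It minimizes $\sum\mu_i\min(c_{ij},C)$ among matchings that cover $N$, and we denote this minimum by $Q_C$. For $C=m$, the matching is $M^\mu$.

Take the dual solution for $w^C$, and put $z_i=\mu_iC-y_i$. Then

$$z_i\le\mu_i\min(c_{ij},C)+\pi_j, \tag{9}$$

with equality on the optimal matching. In particular, $z_i$ is at least the price of the item of $i$. Let $\theta=0$ if $n\le m/2$. Otherwise, let $\theta$ be the $\lceil n/4\rceil$th smallest price.

**Lemma 9.** *On $\mathcal E$, the following hold uniformly in $\mu$ and $C$, with constants depending only on $\alpha$.*

*(a) $\sum_i(z_i-\theta)^2=O(m)$.*

*(b) The squares of the weighted costs $\mu_ic_{ij}$ of the edges of $M^\mu$ sum to $O(m)$. Any $s$ of these weighted costs sum to $O(sL(s))$.*

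*(c) $Q_m-Q_C\le\mathrm{err}(C)\,m$, where $\mathrm{err}(C)\to0$ as $C\to\infty$.*

*Proof.* Let $z_{(t)}$ be the $t$th largest $z_i$, or zero if $t>n$. Let $\pi_{(t)}$ be the $t$th smallest price. We first show that

$$z_{(t)}\le\theta+O(L(t)),\qquad\pi_{(t)}\ge\theta-O(L(t)). \tag{10}$$

Suppose $t\le n/4$, or $t\le n\le m/2$. Let $X$ consist of the $t$ agents with largest $z_i$. Let $Y$ consist of the items not held by the $\min(2t,n)$ agents with largest $z_i$. All prices in $Y$ are at most $z_{(2t)}$, so (E1) and (9) give

$$z_{(t)}\le z_{(2t)}+O(\log(em/t)).$$

If $n\le m/2$, iterating this proves (10), since prices are non-negative.

Now let $n>m/2$. For $t\le n/4$, apply (E1) to the $t$ cheapest items and the agents who hold none of the $2t$ cheapest items. This gives

$$\pi_{(2t)}\le\pi_{(t)}+O(\log(em/t)).$$

Also, (E2) and (9) give $z_{(\lceil n/4\rceil)}\le\theta+O(1)$. Iterating both recurrences until the index exceeds $n/4$ proves (10).

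On an edge $ij$ of the optimal matching, both $|z_i-\theta|$ and $z_i-\pi_j$ are at most $(z_i-\theta)_++(\theta-\pi_j)_+$. Parts (a) and (b) now follow from $\sum_{t\le m}L(t)^2=O(m)$ and $\sum_{t\le s}L(t)=O(sL(s))$.

For (c), we may assume that $C$ is large. Use the dual solution for $w^m$. By (E2), we can choose $\eta=\Theta(C^{-1/2})$, with $1/m\le\eta\le1/8$, so that any $\lceil\eta m\rceil$ agents and $\lceil\eta m\rceil$ items span an edge of cost at most $C$. Put $\theta'=\pi_{(\lceil\eta m\rceil)}\le\theta$. By (9), fewer than $\eta m$ agents have $z_i>\theta'+\mu_iC$. So (10) gives

$$\sum_i(z_i-\theta'-\mu_iC)_++\sum_j(\theta'-\pi_j)_+=O\big(\eta\log^2(e/\eta)\,m\big).$$

Every edge satisfies

$$\mu_i\min(c_{ij},C)\ge z_i-\pi_j-(z_i-\theta'-\mu_iC)_+-(\theta'-\pi_j)_+.$$

Sum this over a matching that attains $Q_C$, and use $\sum_iz_i-\sum_j\pi_j=Q_m$. ∎

### 4.3 Classes of Linear Size

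**Lemma 10.** *Fix $\alpha,\beta,\rho$. Suppose that $m\ge n$ and that every class has size at least $\rho m$. There are weights $\mu$ such that, w.h.p. as $m\to\infty$, the matching $M^\mu$ is class envy-free and gives each class utility at least $n_p-O(1)$.*

*Proof.* Since $k\le1/\rho$, we may assume that $k$ is fixed. Constants may depend on $\alpha,\beta,\rho$. Write $M=M^\mu$, and let $c_p(M)$ be the total cost of class $p$.

Let $B_p^C(A)$ be the least cost of matching class $p$ into $A$ when any member may stay unmatched at cost $C$. On $\mathcal E$, define

$$X^C_{pq}=\frac{B_p^C(A_q)-c_p(M)}m,$$

and put $X^C_{pq}=0$ off $\mathcal E$. This quantity is non-decreasing in $C$ and is at most $C$. For $C\le m$ we have $v_p(A_q)\le n_p-B_p^C(A_q)/m$, so $X^C_{pq}>0$ excludes envy.

Write $\mathrm{loss}_C$ for the loss under $w^C$. Let $\mathrm{cost}_C(M')$ be the weighted cost of a matching $M'$ when each unmatched agent $i$ is charged $\mu_iC$. On $\mathcal E$, Lemma 9(c) gives

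$$\mathrm{loss}_C(M')\le\mathrm{cost}_C(M')-Q_m+\mathrm{err}(C)\,m. \tag{11}$$

In particular, $\mathrm{loss}_C(M)\le\mathrm{err}(C)m$.

Suppose that $\mu_p\ge a>0$ and $1\le W\le C\le m$. Apply Lemma 4 to the weights $w^C/(\mu_pW)$, with $S=N_p$ and $J=(C/W-1,C/W]$. The active edges are the edges of class $p$ with cost below $W$. Condition (a) holds with $\Phi=\beta W$. Condition (b) holds with $K=O(1/a)$, by Lemma 9(a) and the bound $|z_i-\theta|\le m$ off $\mathcal E$.

We obtain $h=h(a,W,\delta)$, **independent of $C$ and $\mu$**, and $D_p$ with $\mathbb ED_p\le\delta m$, such that every matching $M'$ satisfies

$$\#\{\text{edges of class }p\text{ in }M\setminus M'\text{ of cost}<W\}\le D_p+\frac{\mathrm{loss}_C(M)+\mathrm{loss}_C(M')}h. \tag{12}$$

**Positive expected margins.** Let $Z$ be a cycle of classes containing some $p$ with $\mu_p\ge a$. By Lemma 9(b), we can choose $W=W(a)$ so that, on $\mathcal E$, at least $\rho m/2$ edges of class $p$ in $M$ have cost below $W$. Take $\delta=\rho/8$.

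Form $M'$ by giving each $q\in Z$ a matching that attains $B_q^C(A_{q^+})$. On $\mathcal E$, inequalities (11) and (12) give

$$\sum_{q\in Z}\mu_qX^C_{qq^+}\ge h\Big(\frac\rho2-\frac{D_p}m\Big)-2\,\mathrm{err}(C).$$

Put $\kappa(a)=h\rho/4$. It follows that there is a constant $C(a)$ such that, for large $m$ and all $C\in[C(a),m]$,

$$\sum_{q\in Z}\mu_q\,\mathbb EX^C_{qq^+}\ge\kappa(a). \tag{13}$$

Define

$$a_1=1,\quad a_{r+1}=\min\Big(\frac{a_r}2,\frac{\kappa(a_r)}{2C(a_r)}\Big),\quad C=\max_{r\le k+1}C(a_r),\quad\xi=\min_{r\le k+1}\frac{\kappa(a_r)}{2k}.$$

Apply Lemma 5 to $f_{pq}=\mathbb EX^C_{pq}-\xi$. Condition (i) follows from (13) with $a=a_{k+1}$. For (ii), suppose that $\mu_p\ge a_r$ and $\mu_q<a_{r+1}$. Using (13) for the cycle $\{p,q\}$ at level $C(a_r)$, we get

$$\mu_p\,\mathbb EX^C_{pq}\ge\mu_p\,\mathbb EX_{pq}^{C(a_r)}\ge\kappa(a_r)-\mu_qC(a_r)\ge\kappa(a_r)/2,$$

so there is no arc $p\to q$. Lemma 5 yields $\mu\in[a,1]^k$, where now $a=a_{k+1}$, with $\mathbb EX^C_{pq}\ge\xi$ for all $p\ne q$. Fix this $\mu$. By Lemma 9(b), $c_p(M)=O(m)$ on $\mathcal E$. This gives the claimed utilities and shows that $X^C_{pq}$ is uniformly bounded.

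**Concentration.** Let $u,u'\in\mathcal E$ differ in at most $\zeta m$ rows, and let $M,M'$ be their optimal matchings. At any truncation level $C'$, the loss of $M'$ under $u$ is at most $(\mathrm{err}(C')+2C'\zeta)m$. Lemma 9(b) and (12), with new parameters $W',\delta'$ and $C'\ge W'$, give

$$\frac{|M\setminus M'|}m\le O\big((aW')^{-2}\big)+\frac{\sum_pD_p}m+\frac{2k(\mathrm{err}(C')+C'\zeta)}{h(a,W',\delta')}.$$

Restrict to the event $\sum_pD_p\le\sqrt{\delta'}\,m$, which has probability at least $1-k\sqrt{\delta'}$. By choosing $W'$, $\delta'$, $C'$ and $\zeta$ in this order, we can make $\nu=\zeta+|M\setminus M'|/m$ arbitrarily small.

Both matchings cover $N$, so at most $\nu m$ agents change their row or their item. Hence $B_p^C(A_q)$ changes by at most $C\nu m$. By Lemma 9(b) and the Cauchy–Schwarz inequality, $c_p(M)$ changes by $O(\sqrt\nu\,m)$. Lemma 6 applies with $\omega_i=1/m$, so all $X^C_{pq}$ are positive w.h.p. ∎

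### 4.4 Classes of Intermediate Size

When every class is a small part of the market, equal weights suffice.

**Lemma 11.** *There is $\varepsilon=\varepsilon(\alpha,\beta)>0$ with the following property. Suppose that $m\ge n$ and that all class sizes lie in $[s_0,s_1]$, where $s_1L(s_0)\le\varepsilon m$. With probability at least $1-m^{-8}-k^22^{-s_0}$, the maximum-weight matching is class envy-free and gives each class utility greater than $n_p-1$.*

*Proof.* By Lemma 9(b), there is a constant $A$ such that, on $\mathcal E$,

$$n_p-u_p(M)\le x_p:=A\varepsilon n_p/s_1.$$

Choose $\varepsilon$ with $e\beta A\varepsilon\le1/2$. Since $\beta\ge1$, we have $x_p<1$. On $\mathcal E$, envy of $p$ toward $q$ then requires a matching of all of $N_p$ into $A_q$ with $\sum(1-u_{ij})<x_p$.

Fix a possible optimal matching $M_0$ and the utilities of its edges. The event that $M_0$ is optimal is decreasing in the remaining utilities. The existence of the above matching into $M_0(N_q)$ is increasing in them. By Harris's inequality, its probability given $M=M_0$ is at most its unconditional probability. A union bound over injections bounds the latter by

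$$n_q^{\,n_p}\,\frac{(\beta x_p)^{n_p}}{n_p!}\le(e\beta A\varepsilon)^{n_p}\le2^{-s_0}.$$

Average over $M_0$ and sum over pairs of classes. ∎

### 4.5 Small Classes

Among very small classes, a class of size two may want two items held by a single other class. We resolve these conflicts before matching everyone else.

**Lemma 12.** *Suppose that $m\ge n$ and that all class sizes lie in $[2,\log^6m]$. W.h.p. as $m\to\infty$, some class envy-free and Pareto optimal matching gives each class utility greater than $n_p-1$.*

*Proof.* Call an edge *short* if its cost is at most $\log^{14}m$. Form a bipartite multigraph $\Gamma$ on classes and items, with one edge for each short edge of a member.

The expected number of copies in $\Gamma$ of a fixed multigraph with $v$ vertices and $f$ edges is $O\big(m^v(\beta\log^{20}m/m)^f\big)$. Thus w.h.p. $\Gamma$ has at most $m^{1/3}$ four-cycles, and no connected subgraph with at most $100$ edges has more edges than vertices. We call the latter property *sparsity*. Assume both properties and $\mathcal E$.

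Call two classes a *conflict* if they lie on a common four-cycle and at least one has size two. By sparsity, the two items of that cycle are their only common neighbors.

**Where envy can occur.** Suppose that all members of $p$ and $q$ are matched at cost at most $\log^8m$. Then $p$ has total cost at most $\log^{14}m$, so its utility exceeds $n_p-1$. If $p$ envies $q$, all its members can be matched into $A_q$ by short edges. Then $p$ and $q$ have $n_p$ common neighbors. By sparsity, $n_p=2$, the classes form a conflict, and $q$ holds both items of their four-cycle.

**Resolving a conflict.** Consider a conflict $\{p,q\}$ with common neighbors $j,j'$, and the instance consisting of these two classes and all items. Every Pareto optimal matching of this instance gives each agent one of its $2\log^6m$ best items. By $\mathcal E$, such an item costs $O(\log^7m)$, so the previous paragraph applies. We show that one of these matchings is class envy-free.

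Let one class take its best matching, and let the other take its best matching from the remaining items. The result is Pareto optimal, and the first class has no envy. If this fails in both orders, then both classes have size two and both choose $\{j,j'\}$ when they go first.

In that case, assign to each of the four agents its best item outside $\{j,j'\}$. These edges are short, so by sparsity the four items are distinct. Each class then obtains exactly its value for $I\setminus\{j,j'\}$. The member of $p$ who would receive $j$ when $p$ goes first prefers $j$ to its assigned item. The same holds for the member of $q$ who would receive $j'$ when $q$ goes first.

Make these two improvements, and take a Pareto optimal matching that weakly dominates the result. Each class now exceeds its value for $I\setminus\{j,j'\}$, so it holds one of $j,j'$. Neither class holds both, and there is no envy.

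**The remaining classes.** By sparsity, different conflicts share no class, and their matchings use disjoint items. Each of these matchings is Pareto optimal with all items available, so their union is Pareto optimal for the classes involved. Remove these agents and items, of which there are $o(m)$. Take a maximum-weight matching of the rest. By Section 4.1, the whole matching is Pareto optimal.

We claim that the last matching uses only edges of cost $O(\log^2m)$. By sparsity, every remaining agent or item has at most one short edge to a removed vertex. Repeat the proof of Lemma 9(b) on the remaining instance, keeping the same costs. Property (E2) is inherited. Property (E1) is needed only for a set of $t$ vertices and a set of at least $m/10$ vertices that omits at most $2t$ remaining vertices of its side.

Add to the latter set all removed vertices of its side that have no short edge to the former. The enlarged set omits at most $3t$ vertices, so (E1) in the original instance gives an edge of cost $O(\log(em/t))$. This edge is short, and therefore avoids the added vertices. This proves the claim.

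All agents are now matched at cost at most $\log^8m$. Envy could occur only within a conflict, where we have excluded it. ∎

### 4.6 Putting the Pieces Together

*Proof of Theorem 7.* Suppose there is a collision at item $j$. Leaving $j$ unallocated is wasteful. Giving it to any class almost surely makes at least one of the two colliding classes envious. This proves necessity.

An agent's favorite item is any given item with probability at least $\alpha/(4\beta m)$, as one sees by requiring only that item to have utility above $1-1/(2\beta m)$. The probability is at most $\beta\int_0^1(1-\alpha x)^{m-1}dx\le\beta/(\alpha m)$. Hence

$$\Pr[\text{collision}]=O(k_1^2/m),\qquad\Pr[\text{no collision}]\le\exp\big(-\Omega(k_1(k_1-1)/m)\big).$$

So the last two claims follow from the first, and in proving sufficiency we may assume $k_1\le m/2$.

If there is no collision, first give each class of size one its favorite item. Every later group is served using only its own utilities and the set of available items. Conditional on the earlier stages, it therefore faces a PDF-bounded instance.

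If all other classes have size at most $\log^5m$, serve them together by Lemma 12. Each obtains utility greater than $1$, so none envies a class of size one, and we are done.

Otherwise, serve the classes with sizes in $[2,\log^4m]$ by Lemma 12. Again none envies a class of size one. Sort the remaining classes by size, and cut the list into *blocks* wherever consecutive sizes differ by at least $\log m$. Serve the blocks in increasing order of class size.

Consider a block with smallest size $s_0$ and largest size $s_1$, and let $m'$ be the number of available items. This number is deterministic and is at least the number of unserved agents. In particular, $m'>\log^5m$.

**Case 1: $s_1\log^2(em'/s_0)\le\varepsilon m'$.** Use Lemma 11. Each class obtains utility greater than $n_p-1$. It therefore does not envy the earlier classes, which are strictly smaller. Different blocks have different values of $m'$, so the total failure probability over these blocks is at most

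$$\sum_{m'>\log^5m}(m')^{-8}+m^2\,2^{-\log^4m}=o(1).$$

**Case 2: $s_1\log^2(em'/s_0)>\varepsilon m'$.** We first show that $s_0\ge s_1/2$. If not, the block contains at least $s_1/(2\log m)$ classes of size at least $s_1/2$. Then $m'\ge s_1^2/(4\log m)$, so $s_1/m'\le4/\log^3m$. For large $m$, this contradicts the case assumption.

Thus $2s_0\log^2(em'/s_0)>\varepsilon m'$, which gives $s_0\ge\rho m'$ for a constant $\rho=\rho(\alpha,\beta)>0$. At most $1/\rho$ classes remain unserved, so this case occurs at most $1/\rho$ times.

Use Lemma 10. W.h.p., there is no envy within the block, and each of its classes obtains utility at least $n_p-O(1)$. Every earlier class has size at most $n_p-\log m$. For earlier blocks, this follows from the definition of the blocks. For the small classes, it follows from $n_p\ge\rho\log^5m$. Hence there is no envy toward earlier classes.

All stages succeed w.h.p. By Section 4.1, the resulting matching is Pareto optimal and has no envy toward later classes. It is therefore class envy-free. ∎

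## 5 Conclusion

Exact class envy-freeness and Pareto optimality are compatible with high probability in two heterogeneous models. For smoothed short lists, this holds for a fixed number of large classes, each able to obtain value proportional to its size. For PDF-bounded utilities with $m\ge n$, it holds for arbitrary classes unless two single-agent classes collide.

Three questions remain. The constant $h$ in Lemma 4 is exponentially small in a polynomial of the parameters, so our proofs give no useful bound on the market size required; a polynomial bound would be valuable. We also do not know whether Theorem 3 extends to a rapidly growing number of classes. Finally, for PDF-bounded utilities with $m<n$, Example 8 shows that divisibility can be an obstruction, and a full characterization is open.
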